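# Extending Concept Classes to Meet Sauer's Bound for Teaching Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept class of recursive teaching dimension (RTD) $r$ over $m$ instances has at most $\sum_{i=0}^r\binom mi$ concepts, and it is called RTD-maximum if it has exactly that many. Samei, Semukhin, Yang and Zilles, who proved this bound, asked whether a class with a repetition-free teaching plan can always be enlarged to an RTD-maximum class of the same RTD. We give a negative answer and determine the worst-case increase in RTD up to a constant factor. The instance space is kept fixed throughout.

For some $\varepsilon>0$ and all $3r\le m\le 2^{\varepsilon r}$, we construct a class of RTD $r$ with a repetition-free plan of order $r$ whose RTD-maximum extensions all have RTD at least $r+\varepsilon r/\log(m/r)$. Conversely, every class of RTD $r$ has an RTD-maximum extension of RTD at most $300r$. If $r\ge2$ and $m\ge r^{1000}$, then $r+O(\sqrt r+r\log\log m/\log m)$ suffices.

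We also answer a second question of the same authors: over at least three instances, the complement of an RTD-maximum class of RTD 2 is RTD-maximum.

*Keywords:* teaching, Sauer's bound, maximum classes, hyperplane arrangements

## 1. Introduction

By the lemma of Sauer (1972) and Shelah (1972), VC-dimension $d$ limits a class over $m$ instances to $\Phi_d(m)=\sum_{i=0}^d\binom mi$ concepts. Samei et al. (2014) proved the same inequality for the *recursive teaching dimension* (RTD) of Zilles et al. (2011). Classes attaining the two bounds are called *VCD-maximum* and *RTD-maximum*, respectively.

For either bound one can ask how much the dimension must grow when an arbitrary class is enlarged to one attaining equality. For VC-dimension, this question is motivated by sample compression (Floyd and Warmuth, 1995), and Rubinstein et al. (2015) found classes whose dimension must double. Such results do not transfer to teaching. The RTD can be quadratic in the VC-dimension (Hanneke and Shaeiri, 2026), and neither notion of maximum class includes the other (Samei et al., 2014; Chalopin et al., 2022).

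For RTD, Samei et al. (2014) found by computer a class of RTD 2 over five instances that lies in no RTD-maximum class of RTD 2. They asked whether the increase can always be avoided for classes with a *repetition-free* teaching plan, in which no instance set is used twice. This is a natural hypothesis: if such a plan has order $r$, the class falls short of $\Phi_r(m)$ by exactly the number of unused sets of size at most $r$. We know of no earlier example requiring an increase of more than one, and of no earlier upper bound independent of $m$.

This paper shows that the worst-case increase is $\Theta(r)$, with or without the hypothesis. There are classes over $3r$ instances, with repetition-free plans of order $r$, whose RTD must grow by a constant factor. On the other hand, a constant factor suffices for every class over every finite instance space. The lower bound is algebraic. The upper bound comes from constructing an RTD-maximum class with many concepts that can be taught first, and exchanging these for the given concepts.

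On large instance spaces, the factor tends to one as $r$ grows. Using random hyperplane arrangements, we bound the increase by $O(\sqrt r+r\log\log m/\log m)$ for $r\ge 2$ and $m\ge r^{1000}$. For large $r$ and $r^{1000}\le m\le 2^{\sqrt r}$, this matches our lower bound up to a factor $O(\log\log m)$.

Our algebraic lemma has a second application. Samei et al. (2014) proved that complementation preserves the RTD-maximum property for RTD 1, gave a counterexample for RTD 3, and left RTD 2 open. We prove that the property is preserved for RTD 2.

## 2. Preliminaries

Throughout, $X$ is a set of $m$ *instances*, and logarithms are binary. A *concept* is a subset of $X$, also viewed as a function $X\to\{0,1\}$. A *class* is a nonempty set $C\subseteq 2^X$, and $\overline C=2^X\setminus C$.

A *sample* $S$ is a set of labeled examples $(x,\ell)\in X\times\{0,1\}$ with distinct instances. The set of these instances is $X(S)$. For a concept $c$ and $T\subseteq X$, write $c[T]=\{(x,c(x)):x\in T\}$. We call $c$ and $S$ *consistent* if $S\subseteq c[X]$. A class *shatters* $T$ if every sample with instance set $T$ is consistent with one of its concepts.

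A *teaching plan* for $C$ is a list $((c_1,S_1),\dots,(c_N,S_N))$ in which each concept of $C$ occurs once and $c_j$ is the only concept among $c_j,\dots,c_N$ consistent with $S_j$. Its *order* is $\max_j|S_j|$. It is *repetition-free* if the sets $X(S_j)$ are distinct. The least order of a plan is $\mathrm{RTD}(C)$, and plans of that order are *optimal*. Deleting entries from a plan leaves a plan, so RTD is monotonic.

**Theorem 1.** (Samei et al., 2014) *Every class $C\subseteq 2^X$ satisfies $|C|\le\Phi_{\mathrm{RTD}(C)}(m)$.*

The class is *RTD-maximum* if equality holds. Thus, for $R\le m$, a class with at least $\Phi_R(m)$ concepts and a plan of order at most $R$ is RTD-maximum of RTD $R$. In particular, $2^X$ is RTD-maximum of RTD $m$.

**Definition 1.** The *extension dimension* of $C\subseteq 2^X$ is
$$\mathrm{EXT}(C)=\min\{\mathrm{RTD}(M): C\subseteq M\subseteq 2^X,\ M\text{ is RTD-maximum}\}.$$

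Polynomials have coefficients in $\mathbf F_2$ and variables in $X$. They are regarded as functions on $2^X$ and are written in multilinear form. Put $x^T=\prod_{x\in T}x$. For a sample $S$, the polynomial
$$p_S=\prod_{(x,\ell)\in S}(x+\ell+1)$$
indicates consistency with $S$. Its only monomial of largest degree is $x^{X(S)}$. The polynomials of degree at most $R$ form a space of dimension $\Phi_R(m)$.

We use the estimate $\Phi_d(m)\le(em/d)^d$ for $1\le d\le m$ and the identity $2^m-\Phi_d(m)=\Phi_{m-d-1}(m)$. We also use Chernoff's bound: a binomial variable with mean at least $\nu$ is smaller than $\nu/2$ with probability at most $e^{-\nu/8}$.

## 3. A lower bound for classes with repetition-free teaching plans

In this section we construct classes whose extension dimension is far above their RTD. We begin with an algebraic constraint that holds at every stage of an optimal plan for an RTD-maximum class.

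**Lemma 1.** *Let $M$ be RTD-maximum of RTD $R$, with optimal plan $((h_1,P_1),\dots,(h_n,P_n))$. For $1\le i\le n+1$, put $M_i=\{h_i,\dots,h_n\}$. Let $f$ be a nonzero polynomial of degree at most $R$ that vanishes on $M_i$.*

(i) *$f$ is a linear combination of $p_{P_1},\dots,p_{P_{i-1}}$.*

(ii) *If $x^T$ is a monomial of largest degree in $f$, then $M_i$ shatters no set of size $R$ containing $T$.*

*Proof.* (i) We have $p_{P_j}(h_j)=1$ and $p_{P_j}(h_l)=0$ for $l>j$. Hence a nonempty sum of these polynomials takes the value 1 at $h_j$, where $j$ is the largest index in the sum. The $n=\Phi_R(m)$ polynomials are therefore independent, and they form a basis for the polynomials of degree at most $R$. The largest index in the expansion of $f$ must be less than $i$.

(ii) Let $U\supseteq T$ have size $R$. The polynomial $f\cdot x^{U\setminus T}$ has degree at most $R$ and vanishes on $M_i$. Only monomials of $f$ containing $x^T$ contribute to its coefficient of $x^U$, so that coefficient is 1. By (i), some $p_{P_j}$ with $j<i$ contains $x^U$. Then $X(P_j)=U$, and no concept of $M_i$ is consistent with $P_j$. □

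**Remark.** The lemma develops the basis argument of Samei et al. (2014, Theorem 2 and Propositions 11 and 13), which builds on Smolensky (1997). We will apply it to a polynomial that is obtained by counting and need not come from any single teaching set.

**Theorem 2.** *There is an $\varepsilon>0$ with the following property. For all positive integers $r,m$ with $3r\le m\le2^{\varepsilon r}$, some class $C$ over $m$ instances has RTD $r$, has a repetition-free teaching plan of order $r$, and satisfies*
$$\mathrm{EXT}(C)\ge r+\frac{\varepsilon r}{\log(m/r)}.$$

*Proof.* We take $\varepsilon$ sufficiently small. Since $r\ge1/\varepsilon$, this also makes $r$ sufficiently large. Put
$$k=\Big\lfloor\frac{\varepsilon r}{\log(m/r)}\Big\rfloor,\quad g=2k+13,\quad d=\Big\lfloor\frac r{12}\Big\rfloor,\quad N=\binom{r+d}{d},\quad \Lambda=2^g\Phi_g(m).$$
We will prove $\mathrm{EXT}(C)>r+k$. Since $k\ge1$, we have $g\le15k$, and so
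$$\log\Lambda\le g\log\frac mr+g\log\frac{2er}{g}\le15\varepsilon r\Big(1+\log\frac{2e}{15\varepsilon}\Big).$$
Together with the usual estimates for binomial coefficients, this gives
$$\Lambda\le2^{d/4},\qquad 2^d\le N\le(13e)^{r/12}\le2^{0.43r}.\tag{1}$$
Partition $X$ into $Z$ and $Y$ with $|Z|=r+k+3$, and fix $B\subseteq Y$ with $|B|=r+d$.

The class will consist of *masks* and a *core*. Many masks will have to be taught before any core concept can be.

*The masks.* For each $r$-subset $A$ of $B$, choose a random concept $\mu_A$, called a mask, as follows. The set $\mu_A\cap Y$ is a uniform subset of $Y$, and $Z\setminus\mu_A$ is uniform among the subsets of $Z$ of size at most $g$. All choices are independent. Put $S_A=\mu_A[A]$.

Call a sample *heavy* if it labels all of $Z$, with at most $g$ zeros there, and labels at most $g$ instances of $Y$. With positive probability, both of the following hold.

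(a) For $A\ne A'$, the samples $S_A$ and $S_{A'}$ give opposite labels to at least two instances.

(b) Every heavy sample is consistent with at least $N/(2\Lambda)$ masks.

Indeed, $|A\cap A'|\ge r-d$, so (a) fails with probability at most $N^2(r+1)2^{-(r-d)}$. There are at most $\Lambda^2$ heavy samples, and each is consistent with a given mask with probability at least $1/\Lambda$. Thus (b) fails with probability at most $\Lambda^2e^{-N/(8\Lambda)}$. By (1), both bounds tend to zero. Fix masks satisfying (a) and (b).

*The core.* For $T\subseteq X$ with $|T|\le r-1$, let
$$b_T=\begin{cases}T&\text{if }|T\cap Z|\text{ is even},\\ T\,\triangle\,Y&\text{if }|T\cap Z|\text{ is odd}.\end{cases}$$
The core $D$ consists of those $b_T$ that are consistent with no $S_A$. Let $C$ consist of $D$ and the masks.

List the masks first, with the samples $S_A$. Then list the concepts $b_T\in D$, with the samples $b_T[T]$, by decreasing $|T\cap Z|$, breaking ties by decreasing $|T|$. By (a), $S_A$ identifies $\mu_A$ in $C$. Suppose $b_U$ is not listed before $b_T$ and agrees with it on $T$. Then $U\cap Z\supseteq T\cap Z$, so these sets are equal. Agreement on $T\cap Y$ now gives $U\supseteq T$, and hence $U=T$. The list is therefore a repetition-free plan of order $r$.

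Call a sample *ordinary* if it has size at most $r+k$ and contains no $S_A$.

*Claim.* Every ordinary sample is consistent with two concepts of $D$ or is contained in a heavy sample.

Let $P$ be ordinary, let $a$ be the number of its positive examples in $Z$, and put $q=|P|-a$. If $a+q/2>r-5$, then $a+q\le r+k$ gives $q<2k+10$ and $a>r-k-10$. In particular, $|Z|-a<g$. Labeling the remaining instances of $Z$ with 0 produces a heavy sample.

Suppose instead that $a+q/2\le r-5$. Choose $\ell\in\{0,1\}$ such that at most $q/2$ examples of $P$ in $Y$ have label $1-\ell$. Let $T$ consist of their instances and the $a$ positive instances in $Z$. At least three instances of $Z$ lie outside $X(P)$. Add one of them to $T$, if necessary, so that $|T\cap Z|\equiv\ell\pmod2$. Then $b_T$ is consistent with $P$.

If $b_T$ is consistent with some $S_A$, then $A\not\subseteq X(P)$, because $P$ is ordinary. In this case add an instance of $A\setminus X(P)$ to $T$. This flips one label, so by (a) the new $b_T$ is consistent with no $S_{A'}$. Adding two further instances of $Z\setminus X(P)$ gives a second concept with the same properties. Both index sets have size at most $a+q/2+4\le r-1$, which proves the claim.

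By the claim and (b), every ordinary sample is consistent with at least two concepts of $C$. All samples of size less than $r$ are ordinary, so $\mathrm{RTD}(C)=r$.

*Extensions of $C$.* Suppose that $M\supseteq C$ is RTD-maximum of RTD $R$, where $r\le R\le r+k$. Use the notation of Lemma 1. Let $i$ be the least index for which some ordinary sample $P$ is consistent with at most one concept of $C\cap M_i$. Such an index exists because the empty sample is ordinary, and $i>1$.

For $j<i$, the sample $P_j$ cannot be ordinary, so it contains some $S_A$. Consequently $D\subseteq M_i$. By the claim, $P$ is contained in a heavy sample. Hence at least $N/(2\Lambda)-1\ge N/(4\Lambda)$ masks occur among $h_1,\dots,h_{i-1}$.

If $h_j=\mu_A$ is one of these masks, then $P_j\supseteq S_A$, so $P_j$ has at most $R-r\le k$ examples outside $B$. There are at most $\Lambda$ samples of size at most $k$. Thus at least $N/(4\Lambda^2)$ of these samples $P_j$ have the same part $W$ outside $B$. Put
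$$F=\{h\cap B: h\in M_i\text{ is consistent with }W\}.$$
Each of these samples leaves at least $d-k$ instances of $B$ unlabeled. It therefore excludes at least $2^{d-k}\ge2^d/\Lambda$ subsets of $B$ from $F$. By (a), different samples exclude disjoint families. By (1), the number of excluded subsets is at least
$$\frac{2^dN}{4\Lambda^3}\ge\frac{2^{d/4}N}{4}>(d+1)N\ge\Phi_d(r+d).$$
It follows that $|F|<\Phi_{r-1}(r+d)$. Some nonzero polynomial $f$ in the variables $B$, of degree at most $r-1$, must then vanish on $F$.

The product $f\,p_W$ is nonzero, has degree less than $R$, and vanishes on $M_i$. Take one of its monomials of largest degree, and extend its variable set to a set $U$ of size $R$ by adding instances of $Z$. By Lemma 1, $M_i$ does not shatter $U$.

However, $|U\cap B|<r$, so every sample on $U$ is ordinary. By the choice of $i$, each such sample is consistent with two concepts of $M_{i-1}$, and hence with one of $M_i$. So $M_i$ shatters $U$, a contradiction. □

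## 4. A linear upper bound

In this section we show that the linear increase obtained in Theorem 2 for $m=3r$ is the worst possible. Both of our upper bounds use the following exchange argument. The idea of changing the first concepts of a plan outside their teaching sets appears in Samei et al. (2014, Proposition 3), where it is used to increase the VC-dimension.

**Lemma 2.** *Let $H\subseteq 2^X$ be RTD-maximum of RTD $R$, and let $((c_1,S_1),\dots,(c_N,S_N))$ be a teaching plan for $C\subseteq 2^X$. Suppose that each $S_j$ is contained in a sample $P_j$ of size at most $R$ that is consistent with $c_j$ and with at most one concept of $H$. Then $\mathrm{EXT}(C)\le R$.*

*Proof.* Let $H'$ consist of the concepts of $H$ consistent with no $P_j$. Then $H'\cap C=\emptyset$ and $|H'|\ge|H|-N$, so $|C\cup H'|\ge\Phi_R(m)$. List $(c_1,P_1),\dots,(c_N,P_N)$, followed by an optimal plan for $H$ restricted to $H'$. This is a plan for $C\cup H'$ of order at most $R$. By Theorem 1, that class is RTD-maximum. □

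**Theorem 3.** *Every class $C$ of RTD $r$ satisfies $\mathrm{EXT}(C)\le300r$. If $m\ge300r$, then $\mathrm{EXT}(C)\le10r$.*

*Proof.* A class of RTD 0 is already RTD-maximum, and $\mathrm{EXT}(C)\le m$ always holds. So assume $r\ge1$ and $t=m/r\ge300$. Put $R=10r$, and fix an optimal plan $((c_1,S_1),\dots,(c_N,S_N))$. By Theorem 1, $N\le(et)^r$.

Interchanging the two labels of an instance in all concepts changes neither RTD nor EXT. Do this independently for each instance with probability $1/2$. By Hoeffding's inequality, a given concept then has fewer than $m/3$ elements with probability at most $e^{-m/18}<1/N$. We may therefore assume that $|c_j|\ge m/3$ for all $j$.

We next choose sets $T_j$ of size $R$ such that
$$X(S_j)\subseteq T_j\subseteq X(S_j)\cup c_j,\qquad |T_j\setminus T_l|>2r\quad(j\ne l).\tag{2}$$
Given $T_1,\dots,T_{j-1}$, complete $X(S_j)$ by a uniform subset of $c_j\setminus X(S_j)$ of the required size. There are at least $0.3m$ instances to choose from. If (2) fails for some $l<j$, then the random subset contains $7r$ elements of $T_l$. The probability that this happens for some $l$ is at most
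$$N\,2^{10r}\Big(\frac{10r}{0.3m}\Big)^{7r}\le\Big(1024\,et\Big(\frac{100}{3t}\Big)^7\Big)^r<1.$$
So a suitable $T_j$ exists.

Put $O_j=T_j\cap c_j$ and $Z_j=T_j\setminus c_j$. Then $|Z_j|\le r$, and $|O_j\setminus T_l|>r$ for $j\ne l$. Say that a set $T$ of size at most $R$ has *type $l$* if $O_l\subseteq T$. In that case $|T\setminus T_l|\le R-|O_l|\le r$. Hence neither $T$ nor $T\,\triangle\,Z_l$ contains an $O_j$ with $j\ne l$. In particular, a set has at most one type. For $|T|\le R$, define
$$h_T=\begin{cases}T\,\triangle\,Z_l&\text{if $T$ has type }l,\\ T&\text{if $T$ has no type}.\end{cases}$$

Suppose that $h_U$ agrees with $h_T$ on $T$. If $T$ has type $j$, then $h_U\supseteq O_j$, which forces $U$ to have type $j$. The two concepts are then obtained by flipping the same set $Z_j$, and so $U\supseteq T$. If neither set has a type, then $U\supseteq T$ as well.

List the sets that have a type by decreasing size, and then the other sets by decreasing size. The preceding paragraph shows that the concepts $h_T$ are distinct and that the pairs $(h_T,h_T[T])$ form a teaching plan. Thus $H=\{h_T:|T|\le R\}$ is RTD-maximum of RTD $R$.

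Finally, $h_{T_j}=O_j$, so $P_j=c_j[T_j]$ equals $h_{T_j}[T_j]$. Any $h_U$ consistent with $P_j$ has $U\supseteq T_j$, and hence $U=T_j$. Lemma 2 applies. □

## 5. A sharper upper bound for large instance spaces

We now apply Lemma 2 to the cells of a random hyperplane arrangement.

**Theorem 4.** *There is an absolute constant $K$ such that every class $C$ of RTD $r\ge2$ over $m\ge r^{1000}$ instances satisfies*
$$\mathrm{EXT}(C)\le r+K\Big(\sqrt r+\frac{r\log\log m}{\log m}\Big).$$

### 5.1. Arrangements and Gaussian vectors

The next lemma also follows from the peeling theorem for simple linear arrangements of Rubinstein and Rubinstein (2012). We include a direct proof.

**Lemma 3.** *Let $R\le m$. Let $v_0$ and $v_x$, $x\in X$, be vectors in $\mathbb R^{R+1}$, any $R+1$ of which are linearly independent. Let $H$ consist of the concepts $\{x:\langle v_x,\zeta\rangle>0\}$, where $\langle v_0,\zeta\rangle>0$ and $\zeta$ is orthogonal to no $v_x$. Then $H$ is RTD-maximum of RTD $R$.*

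*Proof.* The concepts correspond to the cells of $m$ hyperplanes in general position in the $R$-dimensional affine space $\langle v_0,\zeta\rangle=1$. There are $\Phi_R(m)$ such cells (Buck, 1943). List their closures by decreasing distance from a fixed point. For a closed cell with nearest point $q$, take as its sample its labels on the at most $R$ hyperplanes through $q$.

The closed polyhedron defined by this sample coincides with the cell near $q$. By convexity, $q$ is also its unique nearest point. A later cell consistent with the sample must therefore contain $q$. It then has the same labels on all the other hyperplanes too, which is impossible. So the list is a plan of order at most $R$. □

We use four standard facts. Here $|\cdot|$ also denotes the Euclidean norm, and $\chi_k$ is the norm of a standard Gaussian vector in $\mathbb R^k$.

(F1) An $a\times b$ standard Gaussian matrix has operator norm greater than $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$, for $t\ge0$ (Davidson and Szarek, 2001).

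(F2) Let $g,g'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0\le\rho<1$. If $\Pr(g\in Q)=\alpha$, then $\Pr(g,g'\in Q)\le\alpha^{2/(1+\rho)}$. This is a form of Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11).

(F3) Among balls of a given radius, the centered one has the largest standard Gaussian measure (Anderson, 1955).

(F4) If $a$ is a uniform unit vector in $\mathbb R^k$, $k\ge3$, then $\Pr(|a_1|\le t)\le t\sqrt k$. Indeed, the density of $a_1$ is at most $\sqrt{k/(2\pi)}$.

### 5.2. Completing teaching sets in a random arrangement

We complete each teaching set by instances whose vectors create an approximate linear dependence with prescribed signs. The resulting sample defines a cone so narrow that no other hyperplane meets it. The use of nearly concurrent hyperplanes to create simplicial cells is familiar from line arrangements (Füredi and Palásti, 1984).

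*Proof of Theorem 4.* By Theorem 3, bounded values of $r$ can be absorbed into $K$, so assume that $r$ is sufficiently large. Let $k$ be the least even integer with
$$k\ge1000\Big(\sqrt r+\frac{r\log\log m}{\log m}\Big).$$
Then $k\le r$. Put
$$R=r+k,\qquad s=r+1,\qquad L=\sqrt s\log m,\qquad\theta=m^{-k/200},\qquad\delta=\theta^5.$$
The choice of $k$ and the assumption $m\ge r^{1000}$ give
$$\theta^{-1}\ge\max\{m^{10},\,(31\log m)^s,\,(8k^3)^k\},\qquad\theta^k\le m^{-4r}.\tag{3}$$

Choose $v_0$ and all $v_x$ as independent standard Gaussian vectors in $\mathbb R^{s+k}$. Almost surely Lemma 3 applies, and we let $H$ be the resulting class. By Markov's inequality, all the vectors have norm at most $m$ with probability at least $1/2$.

Take a plan for $C$ whose samples have been enlarged to size exactly $r$, and fix an entry $(c,S)$. We will find an event of probability at least $1-m^{-3r}$ which, together with the norm bound, provides the sample required by Lemma 2 for this entry. Since $|C|\le(m+1)^r$, a union bound then proves the theorem. Negating $v_x$ for $x\notin c$ preserves the distribution, so we may assume that $c=X$.

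*Step 1: the vectors of the teaching set.* Let $V$ have the $s$ columns $v_0$ and $v_x$, $x\in X(S)$. Let $E$ be their span, so that $\dim E^\perp=k$. The product $\operatorname{vol}(V)$ of the singular values of $V$ is distributed as a product of independent variables $\chi_{k+1},\dots,\chi_{k+s}$. Since $k$ is even,
$$\mathbb E\,\chi_{k+i}^{-k}=\frac1{(k+i-2)(k+i-4)\cdots i}\le i^{-k/2}.$$
Markov's inequality gives $\Pr(\operatorname{vol}(V)<\theta\sqrt{s!})\le\theta^k$. By (3) and (F1), except with probability $2m^{-4r}$ we have
$$\operatorname{vol}(V)\ge\theta\sqrt{s!},\qquad\|V\|\le L.$$
Condition on such a $V$. Its least singular value is at least $\operatorname{vol}(V)/L^s\ge\theta(\sqrt e\log m)^{-s}\ge\theta^2$.

Let $Q=\{-Vt:t\in[1/L,2/L]^s\}$, and let $\alpha$ be its standard Gaussian measure in $E$. Points of $Q$ have norm at most $2\sqrt s$, so
$$\alpha\ge(2\pi)^{-s/2}e^{-2s}\operatorname{vol}(V)/L^s\ge\theta(31\log m)^{-s}\ge\theta^2.$$

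For $u\in X\setminus X(S)$, write $v_u=g_u+\pi_u$ with $g_u\in E$ and $\pi_u\in E^\perp$. All these components are independent standard Gaussian vectors in their respective spaces.

*Step 2: approximate dependences.* Take the arithmetic progression with difference $4k\delta$ that starts at $(1-1/k)/\sqrt k$, truncated at $1/\sqrt k$. Let $\mathcal N$ consist of the unit vectors in $\mathbb R^k$ whose first $k-1$ coordinates belong to this progression and whose last coordinate is positive. Then
$$|\mathcal N|\ge(4k^{5/2}\delta)^{-(k-1)},$$
and all coordinates of these vectors lie in $[1/(2\sqrt k),2/\sqrt k]$.

For a $k$-tuple $W$ of distinct instances outside $X(S)$, let $G$ and $\Pi$ have columns $g_u$ and $\pi_u$, $u\in W$. Given $\lambda\in\mathcal N$, call $W$ *$\lambda$-good* if
$$G\lambda\in Q,\qquad|\Pi\lambda|\le\delta,\qquad|\Pi\mu|\ge|\mu|/k\ \text{ for all }\mu\perp\lambda.\tag{4}$$
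Call $W$ *good* if it is $\lambda$-good for some $\lambda$.

This $\lambda$ is unique. If $\lambda'$ also works, then $\mu=\lambda'-\langle\lambda,\lambda'\rangle\lambda$ satisfies $|\mu|\le k|\Pi\mu|\le2k\delta$. The angle between $\lambda$ and $\lambda'$ is acute, so $|\lambda-\lambda'|\le\sqrt2\,|\mu|<4k\delta$. Hence $\lambda=\lambda'$.

For fixed $\lambda$, the three events in (4) are independent. The first has probability $\alpha$, and the second has probability
$$\beta=\Pr(\chi_k\le\delta)\ge\big(\delta/(2\sqrt k)\big)^k.$$
The third has probability at least $1/2$. To see this, represent $\Pi|_{\lambda^\perp}$ in orthonormal bases by a $k\times(k-1)$ standard Gaussian matrix. The distance of each column from the span of the others is distributed as $\chi_2$, so it is below $1/\sqrt k$ with probability at most $1/(2k)$. If no distance is that small, then in these coordinates $|\Pi\mu|\ge\|\mu\|_\infty/\sqrt k\ge|\mu|/k$.

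Thus $W$ is good with probability between $p/2$ and $p$, where
$$p=|\mathcal N|\alpha\beta\ge\theta^2\delta(8k^3)^{-k}\ge\theta^8.$$

For a $\lambda$-good tuple, let $a(W)$ be a unit vector in $E^\perp$ orthogonal to $\Pi(\lambda^\perp)$. It is unique up to sign. An instance $u\notin X(S)\cup W$ *threatens* $W$ if $|\langle a(W),\pi_u\rangle|\le\theta^2$.

*Step 3: a good tuple that is not threatened suffices.* Let $W$ be such a tuple, and assume that all vectors have norm at most $m$. Consider the open convex cone of points $\zeta$ having positive inner product with $v_0$ and with every $v_x$, $x\in X(S)\cup W$.

Write such a point as $\zeta=y+z$, with $y\in E$ and $z\in E^\perp$. The vectors $\xi=V^{\mathsf T}y$ and $\omega=G^{\mathsf T}y+\Pi^{\mathsf T}z$ have positive coordinates. By (4), $G\lambda=-Vt$ for some $t\in[1/L,2/L]^s$, and hence
$$0<\langle t,\xi\rangle+\langle\lambda,\omega\rangle=\langle\Pi\lambda,z\rangle\le\delta|z|.$$
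Rescale $\zeta$ so that $|z|=1$. Then $|\xi|\le L\delta$ and $|\omega|\le2\sqrt k\,\delta$. The bound on the least singular value of $V$ gives $|y|\le L\theta^3$. Since $\|G\|\le\sqrt k\,m$, it follows that $|\Pi^{\mathsf T}z|\le2\sqrt k\,mL\theta^3$.

Write $z=\kappa\,a(W)+\Pi\mu$ with $\mu\perp\lambda$. By (4),
$$|\Pi\mu|^2=\langle\Pi^{\mathsf T}z,\mu\rangle\le k\,|\Pi^{\mathsf T}z|\,|\Pi\mu|.$$
Consequently $|y|+|\Pi\mu|\le m^2\theta^3$, and so $|\kappa|\ge1/2$. For every $u\notin X(S)\cup W$ we obtain
$$|\langle v_u,\zeta\rangle|\ge\theta^2/2-m^3\theta^3>0.$$
Each of these inner products therefore has constant sign on the cone. At most one concept of $H$ is consistent with $c[X(S)\cup W]$, as Lemma 2 requires.

*Step 4: finding good tuples.* In $X\setminus X(S)$, fix $J=\lfloor m^{1/3}\rfloor$ disjoint groups, each divided into $k$ parts of size $n=\lfloor\sqrt m\rfloor$. In one group, consider the $n^k$ tuples formed by taking one instance from each part. Let $A$ count the good ones.

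Suppose two tuples $W,W'$ agree in exactly $i\le k/8$ positions, and fix $\lambda,\lambda'\in\mathcal N$. The pairs $(G\lambda,G'\lambda')$ and $(\Pi\lambda,\Pi'\lambda')$ are independent. Each consists of standard Gaussian vectors with cross-covariance $\rho I$, where $0\le\rho\le4i/k\le1/2$. By (F2),
$$\Pr(G\lambda,G'\lambda'\in Q)\le\alpha^{2-2\rho}\le\alpha^2m^{0.08i}.$$
Conditioning on $\Pi\lambda$ and applying (F3) gives
$$\Pr(|\Pi\lambda|\le\delta,\ |\Pi'\lambda'|\le\delta)\le\beta^2(1-\rho^2)^{-k/2}\le\beta^2e^{2i}.$$
Summing over $\lambda,\lambda'$ shows that both tuples are good with probability at most $p^2(e^2m^{0.08})^i$. For $i>k/8$ we use the bound $p$.

At most $\binom ki n^{2k-i}$ ordered pairs of tuples agree in exactly $i$ positions. Since $p\ge\theta^8=m^{-k/25}$,
$$\mathbb E A^2\le n^{2k}p^2\Big(\sum_{i\ge0}\Big(\frac{ke^2m^{0.08}}n\Big)^i+\frac{2^kn^{-k/8}}p\Big)\le3n^{2k}p^2.$$

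Let $A'\le A$ count the good tuples threatened by no instance of their own group. Given the vectors of a good tuple, any other instance threatens it with probability at most $\theta^2$. Hence $\mathbb EA'\ge n^kp/4$, and the Cauchy–Schwarz inequality gives
$$\Pr(A'>0)\ge(\mathbb EA')^2/\mathbb EA^2\ge1/48.$$
If $A'>0$, call the group *successful* and select the first tuple counted by $A'$ in a fixed order. The groups are independent. Except with probability $e^{-J/384}$, at least $J/96\ge3r$ of them are successful.

*Step 5: threats from outside a group.* Except with probability $m\theta^k$, we have $|\pi_u|\ge\theta$ for all $u\notin X(S)$.

Applying one orthogonal map of $E^\perp$ to all the $\pi_u$ in a group changes neither its success nor its selected tuple. Conditional on success, the line spanned by $a(W)$ is therefore uniformly distributed. By (F4), a fixed vector $\pi_u$ of norm at least $\theta$ from outside the group threatens the selected tuple with probability at most $\sqrt k\,\theta$.

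Call a family of $r$ groups *bad* if each has a selected tuple that is threatened by an instance $u$ outside all $r$ groups with $|\pi_u|\ge\theta$. Conditional on the outside vectors, the $r$ groups are independent. So a bad family exists with probability at most
$$(Jm\sqrt k\,\theta)^r\le m^{-8r}.$$

Suppose none of the exceptional events occurs, but every selected tuple is threatened. Choose one threat to each. Whenever this threat lies in another successful group, draw an arc to that group. The resulting digraph has no loops and has out-degree at most one, so its underlying graph is 3-colorable. Some $r$ successful groups have no arcs between them. They form a bad family, a contradiction.

Thus a good tuple that is not threatened exists, except with probability at most
$$2m^{-4r}+e^{-J/384}+m\theta^k+m^{-8r}\le m^{-3r}.$$
This completes the proof. □

Table 1 collects the consequences of Theorems 2, 3 and 4.

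| Number of instances | Lower bound | Upper bound |
|---|---|---|
| $m=3r$ | $\Omega(r)$ | $O(r)$ |
| $3r\le m\le2^{\varepsilon r}$ | $\Omega(r/\log(m/r))$ | $O(r)$ |
| $r^{1000}\le m\le2^{\sqrt r}$ | $\Omega(r/\log m)$ | $O(r\log\log m/\log m)$ |
| $m\ge2^{\sqrt r\log r}$ | as in row 2 if $m\le 2^{\varepsilon r}$ | $O(\sqrt r)$ |

Table 1: The largest value of $\mathrm{EXT}(C)-r$ among classes of RTD $r$ over $m$ instances, for large $r$. The lower bounds hold for classes with repetition-free plans of order $r$.

## 6. Complements of RTD-maximum classes of RTD 2

In this section we use Lemma 1 to settle the remaining case of the complementation question. We also use the classical fact that solutions of 2-CNF formulas are closed under coordinatewise majority (see Schaefer, 1978). In our terms, a sample of size at most two that is consistent with the majority of three concepts is consistent with one of them.

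**Theorem 5.** *Let $m\ge3$, and let $C\subseteq2^X$ be RTD-maximum of RTD 2. Then $\overline C$ is RTD-maximum of RTD $m-3$.*

*Proof.* Fix an optimal plan $((c_1,P_1),\dots,(c_n,P_n))$, and put $C_i=\{c_i,\dots,c_n\}$. Let $U_i\supseteq C_i$ consist of all concepts in $2^X$ consistent with none of $P_1,\dots,P_{i-1}$. Lemma 1(i) gives:

$(*)$ Every polynomial of degree at most 2 that vanishes on $C_i$ vanishes on $U_i$.

In particular, $U_{n+1}=\emptyset$. The sets $Q_i=U_i\setminus U_{i+1}$ therefore partition $2^X$, and $Q_i\cap C=\{c_i\}$.

Fix $u\in Q_i\setminus\{c_i\}$. We will find a three-dimensional cube through $u$ whose other vertices lie in $U_{i+1}$, or lie in $Q_i$ and are closer to $c_i$ than $u$ is.

First, $p_{P_i}$ agrees on $C_i$ with no polynomial $f$ of degree at most one. Otherwise, for $z\in u\,\triangle\,c_i$, both $p_{P_i}+f$ and $f\cdot(z+c_i(z))$ would vanish on $C_i$. By $(*)$ they would vanish at $u$, giving $f(u)=1$ and $f(u)=0$.

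Hence $|P_i|=2$. After interchanging labels, assume that $P_i=\{(x,1),(y,1)\}$. The class $C_i$ shatters $\{x,y\}$, since a missing pattern would make $xy$ agree on $C_i$ with a polynomial of degree at most one.

Next, deleting $x$, $y$, or both from any $w\in Q_i$ gives a concept of $U_{i+1}$. Otherwise the new concept is consistent with some $P_j$, $j<i$. This sample is inconsistent with $w$, and $C_i$ shatters $\{x,y\}$. Up to exchanging $x$ and $y$, it therefore has the form
$$P_j=\{(y,0),(z,w(z))\},\qquad z\notin\{x,y\}.$$
Let $f=z+w(z)+1$. On $U_i$, the equation $f=1$ implies $y=1$, so $xf$ vanishes on $C_i\setminus\{c_i\}$. It does not vanish at $w$, so by $(*)$ it equals 1 at $c_i$. Thus $xy+xf$ vanishes on $C_i$. This contradicts Lemma 1(ii), because $\{x,y\}$ is shattered.

Now choose $u'\in Q_i\setminus\{u\}$ such that $u\,\triangle\,u'$ is contained in $u\,\triangle\,c_i$ and is as small as possible. Suppose that $u\,\triangle\,u'$ contains two instances $z,z'$. By the preceding paragraph, $U_i$ shatters $\{x,z\}$, and by $(*)$ so does $C_i$. Lemma 1(ii) shows that $z+z'$ is not constant on $C_i$. Some $w\in C_i$ therefore agrees with $u$ on exactly one of $z,z'$. The majority of $u,u',w$ belongs to $Q_i$ and differs from $u$ on a nonempty proper subset of $u\,\triangle\,u'$. This contradicts the choice of $u'$.

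So $u\,\triangle\,u'=\{z\}$ for some $z\notin\{x,y\}$. The cube through $u$ with directions $x,y,z$ consists of $u$, $u'$ and six concepts of $U_{i+1}$, as required.

List $\overline C$ in the order $Q_n\setminus C,\dots,Q_1\setminus C$, sorting each $Q_i\setminus C$ by increasing Hamming distance from $c_i$. Teach each $u$ by its labels outside the three directions of its cube. Every other vertex of that cube belongs to $C$ or has already been listed. This is a plan of order $m-3$, and $|\overline C|=\Phi_{m-3}(m)$. The result follows from Theorem 1. □

**Remark.** The value 2 is best possible. Samei et al. (2014, Proposition 5) give an RTD-maximum class of RTD 3 whose complement is not RTD-maximum.

## 7. Conclusions

Every concept class can be enlarged to attain Sauer's bound for RTD at the cost of a constant factor in the dimension. A factor bounded away from one is necessary in the worst case, even for classes with repetition-free optimal plans. We have not tried to optimize the constants.

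The dependence on the number of instances is only partly determined. For $r^{1000}\le m\le2^{\sqrt r}$, a factor of $\log\log m$ separates our bounds on the increase. For fixed $r$ and very large $m$, Theorem 2 gives no lower bound, and we do not know whether the term $\sqrt r$ in Theorem 4 can be replaced by a constant. Our results also do not settle the question of Samei et al. (2014) whether every RTD-maximum class has a repetition-free optimal plan.
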